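\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Z}{\mathbf Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\sn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Recovering the Context Tree of a Generic Chain\\ Contaminated by a Simpler Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each symbol of a chain of variable memory is replaced, with unknown probability $\eps$, by the symbol of an unknown independent process. We consider binary chains whose context tree is unbounded and has at least one finite context, and whose parameters are algebraically independent, as they are almost surely when drawn from continuous laws. The contaminant may be any hidden Markov process, or any non-null chain whose tree is asymptotically smaller. Within this class, and for every $\eps<1$, the law of the contaminated process determines the entire context tree. It also determines $\eps$ and the transition probabilities, except possibly for an explicit class of monotone trees. The same holds on larger alphabets for trees with finitely many infinite contexts. It holds too for bounded binary trees whose context lengths vary by at least $10m^2$, against contaminants with $m$ hidden states. For binary chains, under mixing assumptions and a quantitative form of these hypotheses, we construct a strongly consistent estimator.
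\end{abstract}

\section{Introduction}

Collet, Galves and Leonardi (2008) asked whether a noisy sample of a variable length Markov chain suffices to recover its context tree. Garcia and Moreira (2013) extended the question to noise with a memory of its own: at each time, with probability $\eps$, one reads an independent chain $\Y$ in place of the chain of interest $\X$. Both papers recover the first $K$ levels of the tree when $\eps$ is below a threshold. For an unbounded tree that threshold tends to zero as $K$ grows. Here we recover the whole tree at any fixed $\eps<1$, knowing neither $\eps$ nor the law of $\Y$. The main assumptions are that $\X$ has generic parameters and that $\Y$ has fewer parameters than $\X$.

In a chain of variable memory, the next symbol depends on a suffix of the past, called the context, whose length depends on that past. The model is due to Rissanen (1983) and was brought into statistics by B\"uhlmann and Wyner (1999). Galves and Leonardi (2008) give exponential bounds for the estimation of unbounded trees from clean data.

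Most work on noisy samples concerns memoryless noise. Angluin and Cs\H{u}r\"os (1997) learn bounded trees through a known channel, and Dumont (2014) estimates bounded trees with parametric emission laws. Duarte, Ndreca and Prates (2017) combine the EM algorithm with BIC for additive and multiplicative noise. Collet and Galves (2016) compare transition probabilities under more general small perturbations. Random switching between two processes is studied by Vandekerkhove (2005) in parametric models, and by Lacour and Vandekerkhove (2026) when one process is known and the other is i.i.d. Seroussi, Szpankowski and Weinberger (2012) separate interleaved chains on disjoint alphabets. We know of no earlier result that identifies an unbounded tree under an unknown contaminant with memory.

Our main theorem covers every unbounded binary tree with at least one finite context. The contaminant need not be generic, and it may supply almost all of the sample. The idea is that two explanations of the same data differ by a linear map, which depends only on the two contaminants and noise levels. This map has too few parameters to cancel the deep parameters of $\X$, so it must carry the deep part of one tree onto that of the other. A combinatorial lemma then shows that it can do no more than inflate one letter.

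Identifiability outside a null set is a classical goal for hidden Markov models; see Petrie (1969) and Allman, Matias and Rhodes (2009). Our parameter count is in the spirit of Sontag (2002), where sufficiently many generic experiments identify a finite-dimensional system. Here the deep contexts play the part of the experiments.

Section \ref{sec:def} fixes the definitions and Section \ref{sec:res} states the results. The proofs are in Section \ref{sec:pf}. Section \ref{sec:cmp} compares the results with the small-noise theorems and discusses the hypotheses.

\section{Definitions}\label{sec:def}

Let $\A=\{0,\dots,N-1\}$ with $N\ge2$. Words are written with the most recent letter last, and $l(w)$ is the length of $w$. All processes are stationary with values in $\A$, and processes with the same law are identified. Put $\mu_X(w)=\mathbb P(X_1^{l(w)}=w)$. We call $\X$ \emph{positive} if $\mu_X(w)>0$ for all $w$, and then write $p_X(b|w)=\mu_X(wb)/\mu_X(w)$. It is \emph{non-null} if $\inf_{b,w}p_X(b|w)>0$. It has \emph{summable continuity rate} if $\sum_k\beta_k<\infty$, where
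\[
\beta_k=\sup\{|p_X(b|yu)-p_X(b|y'u)|:\ l(u)=k,\ b\in\A,\ y,y'\text{ finite words}\}.
\]

\begin{definition}
A word $u$ is \emph{internal} for a positive process $\X$ if $p_X(\cdot|yu)\ne p_X(\cdot|u)$ for some word $y$. A \emph{finite context} is a non-internal word whose proper suffixes are all internal. An \emph{infinite context} is a left-infinite sequence whose finite suffixes are all internal. The \emph{context tree} $\T_X$ is the set of all contexts.
\end{definition}

The set $I_X$ of internal words is closed under taking suffixes and determines $\T_X$. The tree is \emph{unbounded} if $I_X$ is infinite. Its truncation $\T_X|_K$ is obtained by keeping the last $K$ letters of each context longer than $K$, and is determined by the internal words of length less than $K$. We measure the size of the tree by
\[
t_X(n)=\#\{u\in I_X:\ l(u)\le n\}.
\]
For a bounded tree, the \emph{spread} is the length of the longest context minus that of the shortest. A tree is \emph{$b$-monotone} if changing any letter of an internal word into $b$ gives an internal word, and \emph{monotone} if this holds for some $b\in\A$.

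\paragraph{Coordinates.}
Let $c_u(a,b)=p_X(b|au)-p_X(b|0u)$, which vanishes for $u\notin I_X$. The \emph{coordinates} of $\X$ are the numbers $\mu_X(b)$ and $c_u(a,b)$ with $a,b\ne0$ and $u\in I_X$. They determine the law recursively, through
\begin{equation}\label{rec}
p_X(b|au)=p_X(b|u)+c_u(a,b)-\sum_{a'}\frac{\mu_X(a'u)}{\mu_X(u)}\,c_u(a',b).
\end{equation}
For any process $\Y$, let $d_Y(n)$ be the transcendence degree over $\mathbb Q$ of the field generated by the numbers $\mu_Y(w)$ with $l(w)\le n+2$. For a positive process $\X$, equation \eqref{rec} shows that this field is generated by the $\mu_X(b)$ and the coordinates with $l(u)\le n$. Hence
\begin{equation}\label{dim}
d_X(n)\le N-1+(N-1)^2\,t_X(n).
\end{equation}

\begin{definition}
A positive process is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$, that is, if \eqref{dim} is an equality for every $n$.
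\end{definition}

Replacing $c_u(a,b)$ by $p_X(b|au)$ gives the same fields, and so the same notion. If the coordinates are drawn successively from atomless conditional laws, the process is almost surely generic, since each draw has to avoid only a countable set. On a bounded tree, Lebesgue-almost all transition probabilities give a generic chain.

Every tree carries generic chains. Let $I$ be a suffix-closed set of words. Take $\rho_n>0$ with $\sum\rho_n\le1/(8N^2)$ and $\sum n\rho_n<\infty$. Choose one-letter probabilities that are all at least $1/(2N)$. For $a,b\neq0$, choose $0<|c_u(a,b)|\le\rho_{l(u)}$ if $u\in I$, and put $c_u=0$ otherwise. Then \eqref{rec} defines consistent stationary marginals, and $|p_X(b|au)-p_X(b|u)|\le2N\rho_{l(u)}$. The resulting chain is non-null, has summable continuity rate, and satisfies $I_X=I$.

Finally, $\Y$ is a \emph{hidden Markov process with $m$ states} if
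\[
\mu_Y(w_1\cdots w_n)=\pi B_{w_1}\cdots B_{w_n}\mathbf 1 ,
\]
where the $B_a$ are nonnegative $m\times m$ matrices and $\sum_aB_a$ is stochastic with invariant law $\pi$. In this case $d_Y(n)\le Nm^2-1$ for all $n$. Every Markov chain of finite order is of this form.

\section{Contamination Model and Results}\label{sec:res}

Let $\X$, $\Y$ and $(\xi_t)$ be independent, with the $\xi_t$ i.i.d., $\mathbb P(\xi_t=0)=\eps$ and $\mathbb P(\xi_t=1)=1-\eps$. We always assume $0\le\eps<1$. The triple $(\X,\Y,\eps)$ produces the observed process
\begin{equation}\label{model}
Z_t=X_t\ \text{ if }\xi_t=1,\qquad Z_t=Y_t\ \text{ if }\xi_t=0 .
\end{equation}
This is the process contamination of Garcia and Moreira (2013). When $Y_t\equiv b$ we call $\Z$ a \emph{$b$-inflation} of $\X$; the case $b=0$ is their other regime. Flipping binary symbols with probability $\eta<1/2$, as in Collet, Galves and Leonardi (2008), corresponds to a fair coin sequence $\Y$ and $\eps=2\eta$.

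\subsection{Identification}

\begin{definition}\label{adm}
A triple $(\X,\Y,\eps)$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(1)] $\X$ is generic and its tree is unbounded.
\item[(2)] If $N=2$, the tree has at least one finite context. If $N\ge3$, there is an $i\ge1$ such that any two infinite contexts with the same last $i-1$ letters have the same last $i$ letters.
\item[(3)] $d_Y(n)=o(t_X(n))$ as $n\to\infty$.
\end{enumerate}
\end{definition}

Condition (2) holds whenever there are finitely many infinite contexts. Condition (3) holds for every hidden Markov process. By \eqref{dim}, it also holds for every positive $\Y$ with $t_Y=o(t_X)$, whatever its transition probabilities.

\begin{theorem}\label{th1}
If two admissible triples $(\X,\Y,\eps)$ and $(\X',\Y',\eps')$ produce the same process $\Z$, then
\[
\T_X=\T_{X'} .
\]
Moreover, one of the following holds.
\begin{enumerate}
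\item[(1)] $\X=\X'$ and $\eps=\eps'$, and also $\Y=\Y'$ if $\eps>0$.
\item[(2)] $\eps\ne\eps'$, the tree is $b$-monotone for some $b$, and one of $\X,\X'$ is a $b$-inflation of the other.
\end{enumerate}
\end{theorem}

The second alternative does occur; see Section \ref{sec:cmp}. For bounded trees, a large spread takes the place of unbounded memory.

\begin{theorem}\label{th2}
Let $N=2$. Let $\X$ and $\X'$ be generic, and let $\Y$ and $\Y'$ be hidden Markov processes with at most $m$ states. Suppose that $\T_X$ is bounded, with spread at least $10m^2$. If $(\X,\Y,\eps)$ and $(\X',\Y',\eps')$ produce the same process $\Z$, then $\X=\X'$ and $\eps=\eps'$, and also $\Y=\Y'$ if $\eps>0$.
\end{theorem}

\subsection{Estimation}

Let $N=2$. An \emph{array} assigns a real value to $\mu(1)$ and to $c_u(1,1)$ for every word $u$. We say that $\X$ is \emph{taken from} an array if its coordinates are the corresponding entries. Fix a law $\Pi$ on arrays with independent atomless entries. For example, the entries may be uniform on the ranges given in Section \ref{sec:def}, in which case almost every array yields a chain on every tree. Fix also sequences $g(n),h(n)\ge1$ with $g=o(h)$.

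\begin{theorem}\label{th3}
There are a set $\Theta$ of arrays with $\Pi(\Theta)=1$ and estimators $(\hat\T_n,\hat\eps_n,\hat p_n)$, which depend only on $Z_1^n$, $\Pi$, $g$ and $h$, with the following property. Let $\X$ be a non-null binary chain with summable continuity rate and at least one finite context, taken from an array in $\Theta$. Let $\eps\in[0,1)$, and assume one of the following.
\begin{enumerate}
\item[(a)] $\T_X$ is unbounded and $\Y$ is a hidden Markov process.
\item[(b)] $h=O(t_X)$, and $\Y$ is non-null with summable continuity rate and $t_Y=O(g)$.
\item[(c)] $\Y$ is a hidden Markov process with $m$ states, for some $m$, and $\T_X$ is bounded with spread at least $10m^2$.
\end{enumerate}
In (a) and (c), assume that the hidden chain is irreducible and aperiodic. Then almost surely, for every $K$,
\[
\hat\T_n|_K=\T_X|_K\quad\text{for all sufficiently large }n .
\]
If $\T_X$ is bounded or is not monotone, then also $\hat\eps_n\to\eps$ and $\hat p_n(b|w)\to p_X(b|w)$ almost surely, for all $b$ and $w$.
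\end{theorem}

The set $\Theta$ is the same for all trees, contaminants and noise levels. The estimator is not told the number of hidden states, the value of $\eps$, or which case holds.

\section{Proofs}\label{sec:pf}

\subsection{Proof of Theorem \ref{th1}}

We use five lemmas. In all of them, $(\X,\Y,\eps)$ and $(\X',\Y',\eps')$ produce the same $\Z$, and $\X,\X'$ are generic. Write $I=I_X$ and $I'=I_{X'}$, and let $I_k,I'_k$ be their words of length $k$. Put
\[
q=1-\eps,\qquad q'=1-\eps',\qquad\lambda=q/q' .
\]

Let $V_n$ be the space of real functions on $\A^n$, with standard basis $(e_w)$, so that $V_{n+k}=V_n\otimes V_k$. The \emph{mass} of a vector is the sum of its entries. For $B\subset\A^n$, let $\sn B$ be the span of $\{e_w:w\in B\}$.

Let $\R_n$ be the commutative real algebra with generators $z_{t,a}$, for $1\le t\le n$ and $a\ne0$, and relations $z_{t,a}z_{t,b}=0$ for all $t,a,b$. We call $t$ a \emph{site} and put $z_{t,0}=0$. Every element with nonzero constant term is invertible. Define linear maps $\Phi_s:V_n\to\R_n$ by
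\[
\Phi_se_w=\prod_{t=1}^n(1+s\,z_{t,w_t}).
\]
They are bijective for $s\ne0$. The average of $1+z_{t,Z_t}$ over $\xi_t$ is $(1+qz_{t,X_t})(1+\eps z_{t,Y_t})$. By independence,
\[
\Phi_1\mu_Z=(\Phi_q\mu_X)(\Phi_\eps\mu_Y).
\]
The same identity holds for the second triple. Therefore, on words of length $n$,
\begin{equation}\label{L}
\mu_{X'}=L_n\mu_X,\qquad L_nx:=\Phi_{q'}^{-1}(G_n\,\Phi_qx),\qquad G_n:=\frac{\Phi_\eps\mu_Y}{\Phi_{\eps'}\mu_{Y'}}\in\R_n .
\end{equation}
The map $L_n$ is invertible and preserves mass. Exchanging the triples replaces it by its inverse. We write $L_n(v,u)=(L_ne_u)(v)$, with $L_0=1$.

\begin{lemma}\label{lem1}
\begin{enumerate}
\item[(1)] The maps $L_n$ commute with summation over the first letter, and over the last letter.
\item[(2)] If $f,f'\in V_1$ have mass zero and $x\in V_n$, then $L_1f=\lambda f$ and $L_{n+2}(f\otimes x\otimes f')=\lambda^2f\otimes L_nx\otimes f'$.
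\item[(3)] If $u,v\in\A^k$ and $L_k(v,u)\ne0$, then the matrix $\big(L_{n+k}(y'v,yu)\big)_{y',y\in\A^n}$ is invertible.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing over a letter amounts to setting the variables of its site to zero. At the first or last site this turns $G_n$ into $G_{n-1}$, by stationarity. This proves (1).

If $f$ has mass zero, then $\Phi_qf=\lambda\Phi_{q'}f$ is a linear form in the variables of one site. Its product with any variable of that site is zero. So in (2) the variables of the sites carrying $f$ and $f'$ may be set to zero in $G_1$ and $G_{n+2}$, and (2) follows.

For (3), expand
\[
G_{n+k}\,(1\otimes\Phi_qe_u)=\sum_{w\in\A^k}H_w\otimes\Phi_{q'}e_w,\qquad H_w\in\R_n .
\]
The matrix in question represents $x\mapsto\Phi_{q'}^{-1}(H_v\Phi_qx)$. Setting the variables of the first $n$ sites to zero shows that the constant term of $H_v$ is $L_k(v,u)$. Hence $H_v$ is invertible.
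\end{proof}

Let $R_k$ be the submatrix of $L_k$ with rows $v\notin I'_k$ and columns $u\in I_k$. Thus $R_k=0$ means that $L_k\sn{I_k}\subset\sn{I'_k}$. Let $R'_k$ be the corresponding matrix with the triples exchanged. Let $t_X(n;u)$ count the words $yu\in I$ of length at most $n$, where $y$ may be empty.

\begin{lemma}\label{lem2}
Suppose that the entries of $L_{n+2}$ lie in a field $F$ of transcendence degree at most $D$. Then
\begin{equation}\label{rank}
(N-1)^2\sum_{k=0}^n\rank R_k\le D .
\end{equation}
Moreover, if $u,v\in\A^j$ and $L_j(v,u)\ne0$, then
\begin{equation}\label{desc}
t_{X'}(n;v)\ge t_X(n;u)-D .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem1}, $F$ contains $\lambda$ and the entries of $L_k$ for $k\le n+2$. Let $F_k$ be generated over $F$ by the $\mu_X(w)$ with $l(w)\le k+1$. Fix $k\le n$, and for $u\in\A^k$ put
\[
\Gamma_u(a,b)=\mu_X(aub)-\mu_X(au)\mu_X(ub)/\mu_X(u).
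\]
This matrix has zero row and column sums, and it vanishes for $u\notin I$. So, on words of length $k+2$,
\[
\mu_X=\nu+\sum_{u\in I_k}\ \sum_{a,b\ne0}\Gamma_u(a,b)\,(e_a-e_0)\otimes e_u\otimes(e_b-e_0),
\]
where $\nu$ has entries in $F_k$. The $(N-1)^2|I_k|$ coefficients in this sum generate $F_{k+1}$ over $F_k$. For $a,b\ne0$ and $v\in\A^k$, Lemma \ref{lem1}(2) gives
\[
\mu_{X'}(avb)=(L_{k+2}\nu)(avb)+\lambda^2\sum_{u\in I_k}L_k(v,u)\,\Gamma_u(a,b).
\]
If $v\notin I'$, the left side equals $\mu_{X'}(av)\mu_{X'}(vb)/\mu_{X'}(v)$, which lies in $F_k$ by \eqref{L}. Thus, for each pair $a,b\neq0$, the vector $(\Gamma_u(a,b))_{u\in I_k}$ solves a linear system over $F_k$ with matrix $R_k$. The transcendence degree of $F_{k+1}$ over $F_k$ is therefore at most $(N-1)^2(|I_k|-\rank R_k)$. That of $F_0$ over $\mathbb Q$ is at most $D+N-1$. Adding up,
\[
d_X(n)\le D+N-1+(N-1)^2\Big(t_X(n)-\sum_{k\le n}\rank R_k\Big).
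\]
Since $\X$ is generic, this is \eqref{rank}.

For $j\le k\le n$, consider the submatrix of $L_k$ whose rows are all the words ending in $v$ and whose columns are the words of $I_k$ ending in $u$. Its columns are independent by Lemma \ref{lem1}(3). Deleting the rows that belong to $I'_k$ leaves a submatrix of $R_k$. Hence
\[
\rank R_k\ge\#\{y:yu\in I_k\}-\#\{y:yv\in I'_k\}.
\]
Summing over $k$ and using \eqref{rank} gives \eqref{desc}.
\end{proof}

We let $\R_k$ act on $V_k$ by $\gamma x=\Phi_q^{-1}(\gamma\,\Phi_qx)$. An element $\gamma$ \emph{involves} the site $j$ if some variable $z_{j,a}$ occurs in it.

\begin{lemma}\label{lem3}
Let $B\subset\A^k$. Suppose that $\gamma\in\R_k$ involves the site $j$ and that $\gamma\sn B\subset\sn B$.
\begin{enumerate}
\item[(1)] If $B$ is nonempty, it contains two words that differ only at the site $j$.
\item[(2)] If $N=2$, then $B$ is invariant under changing the letter at the site $j$.
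\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $B$ is nonempty, and we use induction on $k$. If $k=1$, then $\gamma$ minus its constant term sends each $e_a$ to a nonzero vector of mass zero. So $B$ has at least two letters, which proves both claims.

If $k>1$, choose a site $t\ne j$ and write its tensor factor first. Let $B^a$ consist of the words of $B$ with the letter $a$ at $t$, that letter being deleted. Since $z_{t,b}e_a=(e_b-e_0)/q$, there are $\sigma,\sigma_b\in\R_{k-1}$ such that
\[
\gamma(e_a\otimes x)=e_a\otimes\sigma x+\sum_{b\in\A}e_b\otimes\sigma_bx,\qquad\sum_b\sigma_b=0 .
\]
At least one of these elements involves $j$. With $\eta_a=\sigma+\sigma_a$, the hypothesis reads
\[
\eta_a\sn{B^a}\subset\sn{B^a},\qquad\sigma_b\sn{B^a}\subset\sn{B^b}\quad(b\ne a).
\]
If $B^b$ is empty, then $\sigma_be_w=0$ for some $w$, and so $\sigma_b=0$ because $\Phi_qe_w$ is invertible. It follows that $\sigma$ is the average of the $\eta_a$ with $B^a\ne\emptyset$. One of these $\eta_a$ must involve $j$, since otherwise neither $\sigma$ nor any $\sigma_b$ would. The induction hypothesis for that $B^a$ gives (1).

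For (2), say that $\eta_0$ involves $j$, so that $B^0$ is invariant. If $\eta_1$ involves $j$, then $B^1$ is invariant too. Otherwise $\sigma_1=-\sigma_0=(\eta_1-\eta_0)/2$ involves $j$. This element maps each of $\sn{B^0}$ and $\sn{B^1}$ into the other, so it preserves $\sn{B^0\cap B^1}$ and $\sn{B^0\cup B^1}$. By induction, the intersection and the union are invariant. Since $B^0$ is invariant, so is $B^1$.
\end{proof}

For $B\subset\A^n$ and $k\le n$, let $B_k$ be the set of suffixes of length $k$ of its words. For $1\le i\le n$, call $B$ \emph{thin at depth $i$} if either $N=2$ and $B_i\ne\A^i$, or $N\ge3$ and no two words of $B_i$ differ only in their first letter.

\begin{lemma}\label{lem4}
Let $B,B'\subset\A^n$ be nonempty, with $L_n\sn B=\sn{B'}$ and $B$ thin at depth $i$. Then $G_k=G_1^{\otimes k}$, and hence $L_k=L_1^{\otimes k}$, for $k\le n-i+1$. If $L_i=L_1^{\otimes i}$, then there is a letter $b$ such that
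\begin{equation}\label{infl}
L_1e_a=\lambda e_a+(1-\lambda)e_b\qquad\text{for all }a\in\A .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem1}(1), $L_k\sn{B_k}=\sn{B'_k}$ for all $k\le n$. Number the sites of $G_{k+1}$ from $0$ to $k$, and write
\[
G_{k+1}=G_k\Big(1+\sum_{a\ne0}z_{0,a}\gamma_{k,a}\Big),\qquad\gamma_{k,a}\in\R_k .
\]
Setting the variables of the site $k$ to zero turns $\gamma_{k,a}$ into $\gamma_{k-1,a}$.

Let $k<n$ and $u\in B_k$, and choose a letter $c$ with $cu\in B_{k+1}$. Then $G_{k+1}\Phi_qe_{cu}$ lies in $\Phi_{q'}\sn{B'_{k+1}}$. Extracting the coefficient of $z_{0,a}$ gives
\[
\big(q\mathbf 1_{\{c=a\}}+\gamma_{k,a}\big)\,G_k\Phi_qe_u\in\Phi_{q'}\sn{B'_k}=G_k\Phi_q\sn{B_k}.
\]
Cancelling $G_k$, we obtain $\gamma_{k,a}\sn{B_k}\subset\sn{B_k}$.

Suppose that some $\gamma_{j,a}$ with $j\le n-i$ is not constant, and take $j$ minimal. Then $\gamma_{k,a}$ involves the site $j$ for every $k\ge j$. Apply Lemma \ref{lem3} for $k=j,\dots,j+i-1$, and delete the first $j-1$ letters. Each of $B_1,\dots,B_i$ then contains two words that differ only in their first letter. If $N=2$, each of them is invariant under changing the first letter, so $B_i=\A^i$. This contradicts thinness. Hence $\gamma_{k,a}=\gamma_{0,a}$ for $k\le n-i$, which is the first claim.

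Now assume $L_i=L_1^{\otimes i}$. For $v\in B'_i$, the support of $L_i^{-1}e_v$ lies in $B_i$ and is a product of supports of columns of $L_1^{-1}$. By thinness, some column has only one nonzero entry. Since mass is preserved, $L_1^{-1}e_c=e_b$ for some letters $b,c$. By Lemma \ref{lem1}(2), every $x\in V_1$ of mass one satisfies
\[
L_1^{-1}x=e_b+\lambda^{-1}(x-e_c).
\]
If $b\ne c$, then $\mu_X(c)=\lambda^{-1}(\mu_{X'}(c)-1)<0$, which is impossible. So $b=c$, and \eqref{infl} follows.
\end{proof}

\begin{lemma}\label{lem5}
Suppose that $L_k=L_1^{\otimes k}$ for all $k$, that \eqref{infl} holds with $\lambda\ne1$, and that $I_2\ne\emptyset$. Then $I=I'$ and the tree is $b$-monotone. If $N=2$, the tree is also unbounded.
\end{lemma}

\begin{proof}
We have $L_k(v,u)\ne0$ exactly when $v$ is obtained from $u$ by changing some letters, possibly none, into $b$. The same holds for $L_k^{-1}$. So whenever $R_k=0$ and $R'_k=0$, the sets $I_k$ and $I'_k$ are equal and closed under such changes. Apply \eqref{rank} in both directions, with $F=\mathbb Q(\lambda)$ and $D=1$. If $N\ge3$, all the ranks vanish and the proof is complete.

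Let $N=2$. Then $I_k$ and $I'_k$ are equal and closed under these changes for all but at most two $k$. In particular, $I$ and $I'$ are both nonempty, and they are both finite or both infinite. By symmetry we may assume $b=0$ and $\lambda<1$, so that every $L_k$ has nonnegative entries.

Write $\E_y$ for expectation given that the past of $\X$ up to time $0$ ends with the word $y$. For $v\notin I'$ of length $k$, put
\[
\alpha_v=L_k(v,X_1^k)\,\big(\lambda X_{k+1}-p_{X'}(1|v)\big).
\]
The vector $y\mapsto\mu_{X'}(yv1)-p_{X'}(1|v)\mu_{X'}(yv)$ on $\A^n$ is zero. It is also the image under $L_n$ of $y\mapsto\mu_X(y)\E_y\alpha_v$. Hence
\begin{equation}\label{zero}
\E_y\alpha_v=0\qquad\text{for every word }y .
\end{equation}

\emph{Step 1: if $v\notin I'$, then $\E_y[\alpha_v\mid X_1=1]=0$ for some $y$.}
Suppose first that $I$ is finite, and let $w$ be a longest word in $I$. Then $p_X(1|0w)\ne p_X(1|1w)$, while $\E_{aw}[\alpha_v\mid X_1=x]$ does not depend on $a$. So \eqref{zero} for $y=0w$ and $y=1w$ is a nonsingular linear system in two conditional expectations, and both must vanish.

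Suppose now that $I$ is infinite. Let $J$ be the set of words $x$ with $0^nx\in I$ for all $n$. It contains the empty word, because $I_n$ is nonempty and closed under changes into $0$ for large $n$. For $x\notin J$, the law $p_X(\cdot|10^nx)$ is the same for all large $n$; call it $p_\infty(\cdot|x)$.

Let $Q$ be the expectation of $\alpha_v$ when $X_1^{k+1}$ is generated from conditional laws $r(\cdot|x)$, $l(x)\le k$, with $r(\cdot|x)=p_\infty(\cdot|x)$ for $x\notin J$. This is a polynomial in the variables $r(1|x)$, $x\in J$. Its coefficients lie in a finitely generated field $F$. By \eqref{zero}, it vanishes at $r(1|x)=p_X(1|10^nx)$ for all large $n$. As $n$ runs through the large multiples of $k+1$, these points use disjoint subfamilies of the algebraically independent family $(p_X(1|1u))_{u\in I}$. Only finitely many of these subfamilies can be algebraically dependent over $F$, since $F$ has finite transcendence degree. Therefore
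\begin{equation}\label{Q}
Q\equiv0 .
\end{equation}
To finish the step, take $n$ large, $r(1|\emptyset)=1$, and $r(\cdot|x)=p_X(\cdot|10^nx)$ for nonempty $x$.

\emph{Step 2: if $u\in I'$, then $0u\in I'$ or $1u\in I'$.}
Otherwise $p_{X'}(1|0u)\ne p_{X'}(1|1u)$. Choose $y$ by Step 1 for $v=0u$. Since $\alpha_{1u}$ vanishes when $X_1=0$, equation \eqref{zero} also gives $\E_y[\alpha_{1u}\mid X_1=1]=0$. Dividing these two identities by $1-\lambda$ and $\lambda$, and writing $k=l(u)$, we get
\[
\E_{y1}\big[L_k(u,X_1^k)\,(\lambda X_{k+1}-p_{X'}(1|au))\big]=0,\qquad a=0,1 .
\]
Subtracting gives $\E_{y1}L_k(u,X_1^k)=0$. This is impossible, since $\X$ is positive and $L_k(u,u)>0$.

Thus every word of $I'$ is a suffix of arbitrarily long words of $I'$. It follows that $I'$ is infinite, contained in $I$, and closed under changes into $0$. It follows also that $J=I'$.

\emph{Step 3: $I=I'$.}
The part of $R_k$ with rows and columns in $I_k\setminus I'_k$ is triangular with nonzero diagonal. So \eqref{rank} gives $|I\setminus I'|\le1$. Suppose that $I=I'\cup\{w\}$, and put $k=l(w)$. Then $0w,1w\notin I$, so that
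\[
p_\infty(1|w)=p_X(1|0w)\ne p_X(1|1w).
\]
Use \eqref{Q} for $v=w$, with $r(\cdot|x)=p_X(\cdot|1x)$ for all $x\ne w$ and $r(\cdot|w)=p_X(\cdot|0w)$. This choice is allowed, because $p_X(\cdot|1x)=p_\infty(\cdot|x)$ for $x\notin I$. Subtracting the result from \eqref{zero} with $y=1$ gives
\[
\frac{\mu_X(1w)}{\mu_X(1)}\,L_k(w,w)\,\lambda\,\big(p_X(1|1w)-p_X(1|0w)\big)=0,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}]
By \eqref{L}, Lemma \ref{lem2} applies in both directions with $D(n)=2+d_Y(n)+d_{Y'}(n)$. Taking $u$ and $v$ empty in \eqref{desc} gives
\begin{equation}\label{size}
|t_X(n)-t_{X'}(n)|\le2+d_Y(n)+d_{Y'}(n).
\end{equation}
The right side is $o(t_X(n))+o(t_{X'}(n))$. Hence $t_{X'}(n)/t_X(n)\to1$ and $D(n)=o(t_X(n))$.

Define the \emph{core} of the tree by
\[
\C=\Big\{u:\ \limsup_{n\to\infty}\frac{t_X(n;u)}{t_X(n)}>0\Big\},
\]
and define $\C'$ likewise. The core is a suffix-closed subset of $I$ that contains the empty word. Since $t_X(n;u)\le1+\sum_at_X(n;au)$ and $t_X(n)\to\infty$, each $u\in\C$ has an extension $au\in\C$. So the sets $\C_n=\C\cap\A^n$ are nonempty and consist of suffixes of infinite contexts. By Definition \ref{adm}(2), there is an $i$ such that $\C_n$ is thin at depth $i$ for all $n\ge i$.

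If $u\in\C_n$ and $L_n(v,u)\ne0$, then $v\in\C'_n$ by \eqref{desc}. The same holds with the triples exchanged. Therefore
\[
L_n\sn{\C_n}=\sn{\C'_n}\qquad\text{for every }n .
\]
By Lemma \ref{lem4}, $L_k=L_1^{\otimes k}$ for all $k$, and \eqref{infl} holds.

If $\lambda=1$, then $\eps=\eps'$ and every $L_k$ is the identity. So $\X=\X'$ and $G_k=1$, which gives $\Y=\Y'$ when $\eps>0$. If $\lambda<1$, then $\X'$ is a $b$-inflation of $\X$, and if $\lambda>1$ the reverse holds. In these two cases Lemma \ref{lem5} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

\begin{proof}
The entries of all the $L_n$ lie in a field of transcendence degree at most $2(2m^2-1)+2=4m^2$. By \eqref{rank}, there are at most $8m^2$ values of $n$ with $R_n\ne0$ or $R'_n\ne0$. Let $i\ge1$ be the length of a shortest context of $\X$. We can choose $n$ with
\[
i+2m-1\le n\le i+2m-1+8m^2,\qquad L_n\sn{I_n}=\sn{I'_n}.
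\]
The longest context has length at least $i+10m^2>n$, so $I_n$ is nonempty. It is thin at depth $i$. Write $G_1=1+sz_{1,1}$. Lemma \ref{lem4} gives
\begin{equation}\label{short}
\Phi_\eps\mu_Y=(\Phi_{\eps'}\mu_{Y'})\prod_{t=1}^k(1+sz_{t,1})\quad\text{in }\R_k,\qquad k\le2m .
\end{equation}

We extend \eqref{short} to all $k$ by a classical argument (see Gilbert, 1959). For $w\in\A^k$, the coefficient of $\prod_{t:w_t=1}z_{t,1}$ on the left is $\pi E_{w_1}\cdots E_{w_k}\mathbf 1$, where $E_0=B_0+B_1$ and $E_1=\eps B_1$ are built from the matrices of $\Y$. On the right it has the same form, with $E'_0=B'_0+B'_1$ and $E'_1=\eps'B'_1+sE'_0$. The difference is thus $\chi W_{w_1}\cdots W_{w_k}\mathbf 1$, with $\chi=(\pi,-\pi')$ and $W_a=E_a\oplus E'_a$.

The span of the vectors $\chi W_{w_1}\cdots W_{w_j}$ with $j\le k$ increases with $k$, and once it stays the same for one step it never grows again. Its dimension is at most $2m$, so it has stabilized by $k=2m$. By \eqref{short}, it is orthogonal to $\mathbf 1$. Hence \eqref{short} holds for every $k$.

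So $L_k=L_1^{\otimes k}$ for all $k$, and Lemma \ref{lem4} gives \eqref{infl}. Since $\T_X$ is bounded, Lemma \ref{lem5} forces $\lambda=1$. We conclude as in the proof of Theorem \ref{th1}.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

Let $N_n(w)$ be the number of occurrences of $w$ in $Z_1^n$, and let $\hat\mu_n(w)=N_n(w)/n$. Put
\[
\dist(\mu,\nu)=\sum_{l(w)\ge1}8^{-l(w)}|\mu(w)-\nu(w)| .
\]

\begin{lemma}\label{lem6}
Under the hypotheses of Theorem \ref{th3}, $\E\dist(\hat\mu_n,\mu_Z)=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
We use the loss of memory bound of Comets, Fern\'andez and Ferrari (2002, Corollary 4.1), in the form given by Galves and Leonardi (2008, Lemma 3.4). For a non-null chain with summable continuity rate there is a summable sequence $(\psi_l)$ such that, for all words $x\in\A^i$ and $w\in\A^j$ and all $k\ge0$,
\[
\big|\mathbb P(X_{i+k+1}^{i+k+j}=w\mid X_1^i=x)-\mu_X(w)\big|\le\sum_{l<j}\psi_{k+l}.
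\]
A hidden Markov process with an irreducible aperiodic hidden chain satisfies the same bound, with $\psi_l$ geometric. Take one sequence that works for both $\X$ and $\Y$. For either process, two events depending on blocks of length $j$ separated by a gap $k$ have covariance at most $2^j\sum_{l<j}\psi_{k+l}$ in absolute value.

Given $\X$ and $\Y$, disjoint blocks of $\Z$ are independent. The conditional probability that a block equals $w$ is a convex combination of products of an indicator for $\X$ and an indicator for $\Y$. Since $\X$ and $\Y$ are independent, the covariance of two occurrences of $w$ in disjoint blocks of $\Z$ is at most twice the bound above. Thus $\operatorname{Var}N_n(w)\le Cnj2^j$ for $j=l(w)$. The bias of $\hat\mu_n(w)$ is at most $j/n$, so $\E|\hat\mu_n(w)-\mu_Z(w)|\le C'2^jn^{-1/2}$. Summing over $w$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
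List the nonzero integer polynomials in the entries of an array as $P_1,P_2,\dots$. Each is $\Pi$-almost surely nonzero, so there are $\delta_j>0$ with $\Pi(|P_j|<\delta_j)\le2^{-j}$. Let $\Theta$ be the set of arrays with $\inf_j|P_j|/\delta_j>0$. By the Borel--Cantelli lemma, $\Pi(\Theta)=1$.

Consider quadruples $(I,\mu_X,\mu_Y,\eps)$, where $I$ is a suffix-closed set of words, $\mu_X,\mu_Y$ are stationary laws and $\eps\in[0,1]$. With the product topology they form a compact metrizable space. For an integer $M\ge2$, let $\K_M$ be the set of quadruples with the following properties.
\begin{enumerate}
\item[(i)] $\eps\le1-1/M$, all $p_X(b|w)\ge1/M$, and some word of length $M$ is not in $I$.
\item[(ii)] $c_u=0$ for $u\notin I$, and $|P_j|\ge\delta_j/M$ for every $P_j$ that involves only $\mu_X(1)$ and entries $c_u(1,1)$ with $u\in I$.
\item[(iii)] One of three conditions holds:
\begin{enumerate}
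\item[(a)] $I$ has a word of every length, and $\Y$ is hidden Markov with at most $M$ states;
\item[(b)] $t_X\ge h/M$, $t_Y\le Mg$, and all $p_Y(b|w)\ge1/M$;
\item[(c)] the words of $I$ have length at most $M$, and for some $m$ the spread is at least $10m^2$ and $\Y$ is hidden Markov with $m$ states.
\end{enumerate}
\end{enumerate}
By (ii), $I=I_X$ and $\X$ is generic. All these conditions are closed; for the bound on $t_Y$, note that being internal is an open condition on a positive law. So the sets $\K_M$ are compact and increasing. The true quadruple lies in some $\K_{M_0}$. The map $\Psi$ that sends a quadruple to $\mu_Z$ is continuous.

Two quadruples in $\K_M$ with the same image have the same tree. If both are of type (a) or (b), this is Theorem \ref{th1}. If both are of type (c), it is Theorem \ref{th2}, applied with the larger of the two values of $m$. The mixed case is excluded by \eqref{size}, whose proof uses only genericity. If the tree is bounded or is not monotone, the same theorems show that $\mu_X$ and $\eps$ agree as well.

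When $n$ is a power of two, take the least $M$ for which some $\hat\kappa_n\in\K_M$ satisfies
\[
\dist(\hat\mu_n,\Psi(\hat\kappa_n))\le n^{-1/4}.
\]
Let $(\hat\T_n,\hat\eps_n,\hat p_n)$ be the tree, noise level and transition probabilities of one such $\hat\kappa_n$. If there is no such $M$, choose them arbitrarily. For other $n$, keep the most recent estimate.

By Lemma \ref{lem6}, Markov's inequality and the Borel--Cantelli lemma, almost surely $\dist(\hat\mu_n,\mu_Z)\le n^{-1/4}$ for all large powers of two. For these $n$, we have $\hat\kappa_n\in\K_{M_0}$ and $\dist(\Psi(\hat\kappa_n),\mu_Z)\le2n^{-1/4}$. Every limit point of $\hat\kappa_n$ therefore has image $\mu_Z$, and so has the true tree. By compactness, the estimated set of internal words converges to $I_X$. This means that each truncated tree is eventually correct. The same argument gives the convergence of $\hat\eps_n$ and $\hat p_n$ when the tree is bounded or is not monotone.
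\end{proof}

\section{Comparisons}\label{sec:cmp}

Garcia and Moreira (2013) recover $\T_X|_K$ under the condition $\eps<D_d/(2c_1)$. Here $c_1$ is a constant, $d$ is a depth determined by $K$, and $D_d$ is the smallest nonzero gap between the transition probabilities of a word of $\T_X|_d$ and those of its longest proper suffix. The condition of Collet, Galves and Leonardi (2008) has the same form. For an unbounded tree, $d\ge K$ and $D_d\le\beta_{d-1}\to0$. So at a fixed noise level these results reach only finitely many levels of the tree. They also leave an error of order $\eps$ in the transition probabilities.

Theorem \ref{th3} recovers every level at any fixed $\eps<1$, and it removes that error for bounded or non-monotone trees. It does not contain the earlier theorems, which need no genericity and no comparison between the two trees. They also give exponential bounds for a practical algorithm. Our estimator is obtained by compactness and depends on $\Pi$, $g$ and $h$. We claim no rate and no computational efficiency for it.

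The second alternative in Theorem \ref{th1} cannot be removed. Let $\X$ be a generic binary renewal chain, with $I_X=\{0^n:n\ge0\}$, and let $\X'$ be its $0$-inflation at a rational level $\eps>0$. A symbol $1$ in $\X'$ is a renewal time of $\X$, so $I_{X'}\subset I_X$. The two laws are related by invertible rational matrices, so $d_{X'}=d_X$. By \eqref{dim}, $\X'$ is generic with the same tree. With $Y_t\equiv0$, the admissible triples $(\X,\Y,\eps)$ and $(\X',\Y,0)$ produce the same process.

For $N\ge3$, the existence of a finite context is not enough for the second assertion of Theorem \ref{th1}. Let $N=3$, and let $\X$ be generic with $I_X$ the set of all words over $\{0,1\}$. Let $\Y$ be i.i.d.\ and uniform on $\{0,1\}$, and let $\eps>0$ be rational. The same argument, with $2$ as the renewal symbol, shows that $\Z$ is generic with the same tree. Yet neither of $\X,\Z$ is an inflation of the other, since an inflation preserves the ratio of the probabilities of the other two letters.

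Finally, some asymmetry between signal and contaminant is necessary, because $(\X,\Y,\eps)$ and $(\Y,\X,1-\eps)$ produce the same process. We do not settle whether two jointly generic chains with trees of comparable size can be separated up to this exchange and inflation.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37.

Angluin, D. and Cs\H{u}r\"os, M. (1997). Learning Markov chains with variable memory length from noisy output. \emph{Proc. COLT 1997}.

B\"uhlmann, P. and Wyner, A. J. (1999). Variable length Markov chains. \emph{Ann. Statist.} 27, 480--513.

Collet, P. and Galves, A. (2016). Blurred stochastic chains. arXiv:1611.00409.

Collet, P., Galves, A. and Leonardi, F. (2008). Random perturbations of stochastic processes with unbounded variable length memory. \emph{Electron. J. Probab.} 13, 1345--1361.

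Comets, F., Fern\'andez, R. and Ferrari, P. (2002). Processes with long memory: regenerative construction and perfect simulation. \emph{Ann. Appl. Probab.} 12, 921--943.

Duarte, D., Ndreca, S. and Prates, W. O. (2017). Inference for stochastically contaminated variable length Markov chains. arXiv:1702.06570.

Dumont, T. (2014). Context tree estimation in variable length hidden Markov models. \emph{IEEE Trans. Inform. Theory} 60. arXiv:1109.0392.

Galves, A. and Leonardi, F. (2008). Exponential inequalities for empirical unbounded context trees. In \emph{In and Out of Equilibrium 2}, Birkh\"auser. arXiv:0710.5900.

Garcia, N. L. and Moreira, L. (2013). Stochastically perturbed chains of variable memory. arXiv:1305.5747.

Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. \emph{Ann. Math. Statist.} 30.

Lacour, C. and Vandekerkhove, P. (2026). Gold standard process Markovian poisoning: a semiparametric approach. arXiv:2601.07503.

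Petrie, T. (1969). Probabilistic functions of finite state Markov chains. \emph{Ann. Math. Statist.} 40.

Rissanen, J. (1983). A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29, 656--664.

Seroussi, G., Szpankowski, W. and Weinberger, M. J. (2012). Deinterleaving finite memory processes via penalized maximum likelihood. \emph{IEEE Trans. Inform. Theory} 58.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12.

Vandekerkhove, P. (2005). Consistent and asymptotically normal parameter estimates for hidden Markov mixtures of Markov models. \emph{Bernoulli} 11.

\endgroup

\end{document}
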